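# Large Dimensional Limits of Multi Task Learning: Optimality of Label Optimization and a Hard Phase

Claude

*Autonomous unpublished manuscript*

**Abstract.** With well chosen training labels, the multi-task least square support vector machine (MTL-LSSVM) performs so well that Tiomoko, Couillet and Tiomoko Ali proposed to compare it with the information-theoretic limit. For identity covariances, label optimization is known to reach this limit. This article makes the comparison for a fixed number of Gaussian tasks with different unknown covariances, when the dimension $p$ and the number $n$ of samples per task grow at the same rate.

For arbitrary means and covariances, MTL-LSSVM with replicated tasks and optimized labels is shown to be asymptotically as accurate as any first order learner. The information-theoretic limit can nevertheless be far better. We exhibit tasks with commuting covariances for which classification is impossible when $n<p/2$ and possible when $n>p/2$, while all first order learners, and all polynomial hyperplanes of degree $o(\sqrt p)$, fail until $n=p$. Between the two thresholds, the Bayes error can be arbitrarily close to $0$ and the error of the best tuned MTL-LSSVM arbitrarily close to $1/2$.

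## 1. Introduction

Multi task learning (MTL) uses the data of several problems to solve one of them better. Tiomoko et al. (2020) analyzed a least square version of the method of Evgeniou and Pontil (2004) by random matrix theory. They found that the labels $\pm1$ should be replaced by optimized real scores, after which this linear method competes with much more elaborate ones. They closed with the proposal to confront it with information-theoretic bounds. At stake is whether a well tuned random matrix method extracts everything that related tasks have to offer.

For isotropic data it does. Nguyen and Couillet (2023) computed the Bayes risk and showed that, in the supervised case, it is attained by the label-optimized rule of Tiomoko et al. (2023). For unknown covariances, the results we know of concern prescribed families of rules. Examples are eigenvalue shrinkage for one task (Ledoit and Péché, 2011; Lolas, 2020) and transfer discriminant rules for several (Zhang et al., 2026).

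Two standard ways to go beyond prescribed families are lower bounds for first order methods (Celentano et al., 2020) and for low degree polynomials (Schramm and Wein, 2022; Wein, 2025). The gaps that they reveal usually come from sparse or discrete signals, as in the negatively spiked Wishart model of Bandeira et al. (2020), or from low rank structure shared by many matrices (Agterberg, 2026). Supervised Gaussian classification with a fixed number of tasks and no preferred basis has neither feature. The recent separation of the two free entropies (OpenAI, 2026; Jekel, 2026) is related in spirit, since it shows that functions of several large matrices can miss global information. It is not used here.

The main results are as follows.

1. For arbitrary means and covariances, we determine the best asymptotic error of first order learners, whatever their loss and whether or not their classifier is linear. MTL-LSSVM attains it once tasks may be replicated (Theorem 2).
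2. In an explicit model with commuting covariances, the information-theoretic threshold is $n=p/2$. It is $n=p$ if the source tasks are discarded (Theorem 1).
3. In the same model, the threshold of first order learners and of polynomials of degree $o(\sqrt p)$ remains $n=p$, even with all the source tasks (Theorem 1).

Label optimization is thus optimal in a broad class of algorithms, and that whole class can miss essentially all the benefit of multi task learning.

Section 2 introduces the framework. Section 3 presents the explicit model, Section 4 the general result and Section 5 their consequences. The theorems are proved in the appendix.

**Notation.** $\mathcal Q(t)=\mathbb P(\mathcal N(0,1)>t)$ and $[k]=\{1,\dots,k\}$. The norms $\|\cdot\|$ and $\|\cdot\|_F$ are the operator (or Euclidean) and Frobenius norms. For matrices $A_1,\dots,A_k$ and a word $u=(u_1,\dots,u_\ell)\in[k]^\ell$, we write $A_u=A_{u_1}\cdots A_{u_\ell}$, with $A_\emptyset=I$. Limits are taken as $p\to\infty$, and "w.h.p." means with probability tending to one.

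## 2. The Multi Task Learning Framework

### 2.1 The algorithms

Task $j\in[k]$ has $n_j$ samples $x_{jl}\in\mathbb R^p$ with labels $y_{jl}=\pm1$. Task 1 is the target. Set
$$X_j=[y_{j1}x_{j1},\dots,y_{jn_j}x_{jn_j}],\qquad m_j=\tfrac1{n_j}X_j\mathbb 1,\qquad S_j=\tfrac1{n_j}X_jX_j^{\sf T}.$$

Let $\mathcal I$ be a finite set of *replicas*. Replica $a$ uses the data of a task $j(a)$, and one replica $o$ has $j(o)=1$. Given a positive definite kernel $K\in\mathbb R^{\mathcal I\times\mathcal I}$ and scores $\tilde y\in\mathbb R^{\mathcal I}$, MTL-LSSVM minimizes
$$\sum_a\frac1{n_{j(a)}}\big\|\tilde y_a\mathbb 1-X_{j(a)}^{\sf T}w_a\big\|^2+\sum_{a,b}[K^{-1}]_{ab}\,w_a^{\sf T}w_b$$
and classifies $x$ by the sign of $w_o^{\sf T}x$. The solution is
$$(w_a)_a=\big(K^{-1}\otimes I_p+\mathrm{diag}(S_{j(a)})_a\big)^{-1}(\tilde y_am_{j(a)})_a.\tag{1}$$
Task kernels are due to Evgeniou et al. (2005). Up to normalization, the method of Tiomoko et al. (2020) has $\mathcal I=[k]$ and $K=\mathrm{diag}(\gamma)+\lambda\mathbb 1\mathbb 1^{\sf T}$. Centering and biases are omitted because the classes below are symmetric.

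A *first order learner with $q$ queries* accesses the data through $q$ products of the form $X_j^{\sf T}v$ or $X_jh$. The queries are adaptive, the computation between them is unrestricted, and the output is any classifier. This covers a bounded number of gradient or message passing steps for any objective that depends on the samples through boundedly many linear projections. Multi-task SVM, logistic regression and networks of bounded width have such objectives.

### 2.2 Statistical modelling

**Assumption 1 (Distribution).** The labels are uniform, and a sample of Task $j$ with label $y$ has law $\mathcal N(y\mu_j,\Sigma_j)$. Samples are independent given the parameters. The parameters are $(\mu_j,\Sigma_j)=(U\mu_j^0,U\Sigma_j^0U^{\sf T})$, with $U$ an independent Haar orthogonal matrix. For a constant $\kappa$:

- the $\Sigma_j^0$ are deterministic, with spectra in $[1/\kappa,\kappa]$;
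- the vector $(\mu_j^0)_j$ is Gaussian, with mean of norm at most $\kappa$ and covariance at most $(\kappa/p)I$. Deterministic means are allowed.

**Assumption 2 (Growth rate).** The number $k$ is fixed, and each $n_j/p$ has a limit in $(0,\infty)$.

**Remark 1 (On the rotation).** The matrix $U$ has no effect on a rotation-equivariant method such as (1). It expresses that no basis is privileged. In the lower bounds, the learner knows the whole model, but not the realizations of $U$ and of the means.

The error of a learner is its probability of misclassifying a fresh sample of Task 1. Let $e_{\rm Bayes}$ be the smallest error of any learner, $e_{\rm single}$ the smallest error using only $X_1$, and $e_q$ the smallest error of a first order learner with $q$ queries.

A hyperplane $w$ has conditional error $\mathcal Q(\mu_1^{\sf T}w/\sqrt{w^{\sf T}\Sigma_1w})$. The low degree version of this signal-to-noise ratio is
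$$\mathrm{SNR}_D=\sup_w\frac{(\mathbb E\,\mu_1^{\sf T}w)^2}{\mathbb E\,w^{\sf T}\Sigma_1w},$$
where $w$ ranges over the nonzero $\mathbb R^p$-valued polynomials of degree at most $D$ in the entries of $X_1,\dots,X_k$.

## 3. Highlights: a Hard Phase

The *block model* has parameters $\alpha>0$, $R\ge2$, $\delta\in(0,1)$ and $k$. Let $p=kd$ and $n_j=n=\lfloor\alpha p\rfloor$. A *decomposition* is a $k$-tuple of mutually orthogonal projections of rank $d$. Let $P=(P_1,\dots,P_k)$ be a uniformly random decomposition, and set
$$\Sigma_j=I-\theta P_j,\qquad \theta=1-\delta^2,\qquad \mu_j\sim\mathcal N\big(0,\tfrac sdP_j\big),\qquad s=R\delta^2,$$
with the means independent given $P$.

All tasks thus share their principal axes. Each has its own block of low-noise directions, which contains its mean. Since $\mu_1^{\sf T}\Sigma_1^{-1}\mu_1\to R$, an oracle knowing the parameters has limiting error $\mathcal Q(\sqrt R)$.

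**Theorem 1 (Phase diagram).** *Fix $\alpha$ and $R$. There is $\delta_0>0$ such that the following holds for all fixed $\delta\le\delta_0$ and $k\ge\delta^{-5}$. The constants depend only on their subscripts.*

1. *If $\alpha<1/2$, then $\liminf e_{\rm Bayes}\ge\frac12-C_{\alpha,R}\,\delta^{1/4}$. If $\alpha<1$, the same bound holds for $e_{\rm single}$.*
2. *If $\alpha>1/2$, the error of Algorithm 1 has limit superior at most $C_\alpha/\log R$.*
3. *If $\alpha<1$ and $D=o(\sqrt p)$, then $\limsup\mathrm{SNR}_D\le C_\alpha R^2\delta^4$. For every fixed $q$,*
$$\liminf e_q\ge\tfrac12-C_\alpha R\delta^2.$$
4. *If $\alpha>1$, the error of the single-task least square hyperplane $S_1^{-1}m_1$ has limit superior at most $C_\alpha/R$.*

Item 4 is classical and shows that the threshold in Item 3 is sharp. The second step of Algorithm 1 is the common principal components estimator of Flury (1984), specialized to this model. It is a global nonconvex minimization.

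> **Algorithm 1.**
> 1. Set $\alpha'=\frac12(\frac12+\min(\alpha,1))$ and $n'=\lfloor\alpha'p\rfloor$. Center the first $n'+1$ columns of each $X_j$ to obtain $\mathring X_j$.
> 2. Find a decomposition $\hat\Pi$ minimizing $\mathcal L(\Pi)=\sum_j\|\Pi_j\mathring X_j\|_F^2$. Number the tasks at random before breaking ties.
> 3. Project the remaining samples of Task 1 on the range of $\hat\Pi_1$, and return their least square hyperplane in that subspace.

**Remark 2 (Origin of the thresholds).** For small $\delta$, the data give the $\alpha p^2$ approximate equations $P_jX_j\approx0$. Taken separately, the $k$ blocks have about $p^2$ unknowns. Their mutual orthogonality leaves only $p^2/2$. Item 2 says that this saving is real, and Item 3 says that low degree algorithms cannot use it to get started.

## 4. The General Framework

### 4.1 Main ideas

We return to arbitrary means and covariances. By symmetry, a first order learner can do no better than to combine the vectors
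$$v_{u,j}=S_um_j,\qquad |u|\le q,\quad j\in[k].$$
Index these vectors by $i$, and define the small dimensional quantities
$$b_i=\mathbb E\,\mu_1^{\sf T}v_i,\qquad G_{ii'}=\mathbb E\,v_i^{\sf T}\Sigma_1v_{i'},\qquad \Lambda_q=b^{\sf T}G^{-1}b.$$
The proof shows that $G$ is invertible for large $p$.

Conversely, when the replicas are arranged on a tree, the scores in (1) act as free coefficients on products of resolvents. This is a form of the linearization trick of free probability (Haagerup and Thorbjørnsen, 2005).

### 4.2 Optimality of label optimization

**Theorem 2.** *Under Assumptions 1 and 2, fix $q\ge1$ and $\varepsilon>0$.*

1. *$e_q\ge\mathcal Q(\sqrt{\Lambda_q})-o(1)$.*
2. *Some first order learner with a bounded number of queries has error $\mathcal Q(\sqrt{\Lambda_q})+o(1)$.*
3. *There are a replica set and a kernel, independent of $p$, and bounded deterministic scores, for which MTL-LSSVM has error at most $\mathcal Q(\sqrt{\Lambda_q})+\varepsilon+o(1)$.*

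*In particular, the first order limit is $\lim_q\liminf_p\mathcal Q(\sqrt{\Lambda_q})$, and MTL-LSSVM approaches it arbitrarily closely.*

**Remark 3 (Only the labels need tuning).** The kernel depends only on $q$, $\varepsilon$, $k$, $\kappa$ and the sampling ratios. The means and covariances enter only through the scores, which are functions of $b$ and $G$.

## 5. Applications

### 5.1 MTL-LSSVM versus the information-theoretic limit

**Corollary 1.** *For every $\alpha\in(\frac12,1)$ and $\varepsilon>0$, there is a block model with $\limsup e_{\rm Bayes}\le\varepsilon$ in which each of the following has error at least $\frac12-\varepsilon-o(1)$:*

- *every learner that ignores the source tasks;*
- *every first order learner with a fixed number of queries;*
- *every MTL-LSSVM with a fixed kernel, bounded scores that may depend on the data, and $\|w_o\|$ bounded away from zero w.h.p.*

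*Proof.* In Theorem 1, choose $R$ large and then $\delta$ small. This gives everything but the last item. W.h.p. the matrix inverted in (1) has its spectrum in a fixed compact subset of $(0,\infty)$. By polynomial approximation of $1/t$, the vector $w_o$ is within $\eta_q$ of the span of the $v_i$, where $\eta_q\to0$ as $q\to\infty$. Equation (2) below gives
$$\mu_1^{\sf T}w_o\le\sqrt{\Lambda_q\,w_o^{\sf T}\Sigma_1w_o}+O(\eta_q)+o_{\mathbb P}(1).$$
Use $\Lambda_q\le\mathrm{SNR}_{2q+1}$, and let $p\to\infty$ and then $q\to\infty$. ∎

### 5.2 Joint estimation of covariance matrices

The same gap appears in the estimation of several commuting covariance matrices.

**Corollary 2.** *In the setting of Theorem 1 with $\frac12<\alpha<1$,*
$$\liminf\tfrac1d\,\mathbb E\,\mathrm{tr}(P_1\hat\Pi_1)\ge1-\frac{C_\alpha}{\log(1/\delta)}.$$
*In contrast, for large $p$, every matrix $F$ whose entries are polynomials of degree $o(\sqrt p)$ in the centered sample covariances satisfies*
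$$(\mathbb E\,\mathrm{tr}\,P_1F)^2\le C_{\alpha,R}\,\delta^2\,\|P_1\|_F^2\,\mathbb E\|F\|_F^2.$$

*Proof.* Use the notation of Section A.4. If $1-t$ is an eigenvalue of $V_j^{\sf T}P_jV_j$, the corresponding eigenvalue of $V_j^{\sf T}\Sigma_jV_j$ is $t+(1-t)\delta^2\ge\delta^{2(1-t)}$. Hence $1-\mathrm{tr}(P_j\hat\Pi_j)/d\le\ell_j(\hat\Pi)/\log\delta^{-2}$. The first claim follows from (4) and the symmetry of the tasks.

For the second, apply Item 3 to $w=Fm_1$. Here $\mathbb E\mu_1^{\sf T}w=\frac sd\mathbb E\,\mathrm{tr}\,P_1F$ and $\mathbb Ew^{\sf T}\Sigma_1w\le(\frac1n+\frac sd)\mathbb E\|F\|_F^2$. ∎

## 6. Concluding remarks

For Gaussian tasks, changing the loss or the iterative scheme gains nothing over optimizing the labels of a replicated MTL-LSSVM. Its Bayes optimality for isotropic data does not, however, extend even to commuting covariances.

The bounds for first order learners and polynomials are unconditional. They are evidence, not proof, that no polynomial time algorithm succeeds for $p/2<n<p$. For growing degree, the bound concerns the averaged ratio $\mathrm{SNR}_D$. The number of tasks in Theorem 1 is a large constant, and the smallest number that allows a hard phase remains open.

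## Appendix A

### A.1 Proof of Theorem 2

**Adaptivity does not help.** This reduction is in the spirit of Chewi et al. (2023). Keep a list of known vectors in the spaces $\mathbb R^p,\mathbb R^{n_1},\dots,\mathbb R^{n_k}$. Initially it contains the all-ones vector of each $\mathbb R^{n_j}$.

In each *round*, the learner adds one unit vector in each space, orthogonal to the known vectors. It is then told the products of every $X_j$ and $X_j^{\sf T}$ with every known vector, and these join the list. Clearly $q$ rounds can simulate $q$ queries.

Let $H$ be the group of orthogonal tuples $(O,O_1,\dots,O_k)$ that fix all known vectors. It acts by
$$(X_j,\mu_j,\Sigma_j)\mapsto(OX_jO_j^{\sf T},\,O\mu_j,\,O\Sigma_jO^{\sf T}).$$
The conditional law of these variables given the history is $H$-invariant. This holds initially by Assumption 1. It persists because the answers are equivariant under the subgroup fixing the new vectors, and conditioning on an equivariant map preserves invariance under the stabilizer of its value.

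Any two choices of the new vectors are related by an element of $H$. They therefore lead to the same optimal final error. Round by round, we may thus obtain the new vectors by orthonormalizing independent vectors $g^t\sim\mathcal N(0,I/p)$ and $h_j^t\sim\mathcal N(0,I/n_j)$.

The known vectors of $\mathbb R^p$ then lie in the span $V$ of the family
$$S_um_j,\qquad S_ug^t,\qquad S_uX_jh_j^t/\sqrt{n_j}\qquad(|u|\le q,\ t\le q,\ j\in[k]).$$
By invariance, the optimal classifier depends on the test point $x$ only through $\|x\|$ and its projection $x_V$ on $V$.

**The Gram matrix.** W.h.p. this family has bounded norms and a Gram matrix bounded below by $cI$, for some $c>0$. To see this, condition on the parameters and on the starting vectors $\mathbb 1/\sqrt{n_j}$, $g^t$, $h_j^t$, which are asymptotically orthonormal. Generate their successive products by $X_j/\sqrt{n_j}$ and $X_j^{\sf T}/\sqrt{n_j}$ one at a time.

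By induction, each input is at distance at least a constant from the span of the earlier inputs. Given the earlier products, the standardized noise in $X_j$ remains standard Gaussian between two subspaces of bounded codimension, as in Bolthausen (2014). The new product is therefore conditionally Gaussian, with $p-O(1)$ or $n_j-O(1)$ covariance eigenvalues of order $1/p$. W.h.p. it is at distance at least a constant from the span of the earlier vectors. This proves the claim, and gives $G\succeq c'I$.

The variables $\mu_1^{\sf T}v_i$ and $v_i^{\sf T}\Sigma_1v_{i'}$ have variance $O(1/p)$ by the Gaussian Poincaré inequality. Indeed, they do not depend on $U$, and their gradients in the underlying standard Gaussians are at most $p^{-1/2}$ times a polynomial in $\|\mu_1\|$ and the $\|X_j\|/\sqrt p$.

The remaining members of the family are linear in some $g^t$ or $h_j^t$. Their inner products with $\mu_1$ and with the $\Sigma_1v_i$ are thus $o_{\mathbb P}(1)$. Consequently
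$$\max_{w\in V\setminus\{0\}}\frac{(\mu_1^{\sf T}w)^2}{w^{\sf T}\Sigma_1w}=\Lambda_q+o_{\mathbb P}(1).\tag{2}$$

**The test point.** Reveal the parameters and $V$, but show only $(x_V,\|x\|)$. Write $x=y\mu_1+\Sigma_1^{1/2}(z_1+r\omega)$. Here $z_1$ is standard Gaussian on $\Sigma_1^{1/2}V$, the vector $\omega$ is uniform on the unit sphere of the orthogonal complement, and $r$ is an independent chi variable. Then $x_V$ is a function of $(y,z_1)$, and
$$\|x\|=\|\Sigma_1^{1/2}\omega\|\sqrt{r^2+2c_1r+c_2},$$
where $c_1=O_{\mathbb P}(p^{-1/2})$ and $c_2=O_{\mathbb P}(1)$ depend only on $(y,z_1,\omega)$.

On $r\ge\sqrt p/2$, the square root differs from $r$ by $o_{\mathbb P}(1)$ in $C^1$ norm. Also, $r-\sqrt p$ converges in total variation to a Gaussian. Up to $o(1)$ in total variation, $\|x\|$ can therefore be replaced by $r\|\Sigma_1^{1/2}\omega\|$, which is independent of $(y,x_V)$. The optimal error based on $x_V$ is $\mathcal Q$ of the square root of (2). This proves Item 1.

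Let $\beta$ be a unit vector in the direction of $G^{-1}b$, arbitrary if $b=0$. By the concentration above, $w_\star=\sum_i\beta_iv_i$ has error $\mathcal Q(\sqrt{\Lambda_q})+o(1)$, and its norm is bounded below w.h.p. This proves Item 2.

**Realization by MTL-LSSVM.** Let $Q_j=(I+S_j)^{-1}$. W.h.p. all $\|S_j\|$ and $\|m_j\|$ are bounded by a constant. On this event, $S_j$ is a uniform limit of polynomials in $Q_j$. Since
$$S_um_j=Q_1\,[(I+S_1)S_u(I+S_j)]\,Q_jm_j,$$
the vector $w_\star$ is approximated to any given accuracy by a sum
$$\sum_a\beta'_a\,Q_1Q_{j_1}\cdots Q_{j_\ell}m_{j_\ell}.\tag{3}$$
The sum is over the sequences $a=(1,j_1,\dots,j_\ell)$ with $\ell$ bounded, and the coefficients are deterministic and bounded.

Take these sequences as replicas, with $j(a)$ the last entry and $o=(1)$. They form a tree under extension, with adjacency matrix $T$. Set $K^{-1}=I-\eta T$ and $\tilde y_a=\eta^{-\ell}\beta'_a$, for small $\eta>0$.

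Expand (1) as a Neumann series in $\eta$. The unique shortest path from $o$ to $a$ contributes the term of index $a$ in (3). All longer walks together contribute $O(\eta)$, uniformly in $p$, because $\|Q_j\|\le1$. Taking $\eta$ small proves Item 3. ∎

### A.2 Two lemmas

For a decomposition $\Pi$, let $V_j\in\mathbb R^{p\times d}$ be an orthonormal basis of the range of $\Pi_j$. Set
$$h_j(\Pi)=\det\big(V_j^{\sf T}(I-P_j)V_j\big)\in[0,1].$$

**Lemma 1.** *Let $k\ge4$ and $\nu=(p-3d)/2$. For fixed $P$ and uniformly random $\Pi$,*
$$\mathbb E\,h_1^{-(p-2d)/2}\le(16k)^{d^2/2},\qquad \mathbb E\prod_{j=1}^kh_j^{-\nu/2}\le(16k)^{kd^2/2}.$$

*Proof.* Given $\Pi_1,\dots,\Pi_{j-1}$, the range of $\Pi_j$ is uniform in a space of dimension $N=(k-j+1)d$. That space contains an $(N-d)$-dimensional subspace of $\ker P_j$. Let $E$ be the projection on this subspace, so that $h_j\ge\det(V_j^{\sf T}EV_j)$.

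If $N>2d$, this determinant has Wilks' distribution. It is a product of independent $\mathrm{Beta}(\frac{N-d-i+1}2,\frac d2)$ variables, $1\le i\le d$ (Muirhead, 1982, Section 10.5). With $\nu_j=(N-2d)_+$ and $\mathrm B$ the beta function,
$$\mathbb E\big[h_j^{-\nu_j/2}\mid\Pi_1,\dots,\Pi_{j-1}\big]\le\prod_{i=1}^d\frac{\mathrm B(\frac{d-i+1}2,\frac d2)}{\mathrm B(\frac{N-d-i+1}2,\frac d2)}\le\Big(\frac{\pi}{\mathrm B(\frac p2,\frac d2)}\Big)^d\le(16k)^{d^2/2}.$$
The last step uses $\mathrm B(\frac p2,\frac d2)\ge2^{-d}\frac2dk^{-d/2}$, obtained by integrating over $[1-\frac1k,1]$. The final bound is trivial when $\nu_j=0$. The case $j=1$ is the first claim.

Successive conditioning gives $\mathbb E\prod_jh_j^{-\nu_j/2}\le(16k)^{kd^2/2}$. Exposing the blocks in reverse order gives the same bound with exponents $\nu_{k+1-j}$. Since $\nu_j+\nu_{k+1-j}\ge2\nu$ and $h_j\le1$, the Cauchy–Schwarz inequality gives the second claim. ∎

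**Lemma 2.** *Consider one Gaussian task whose dimension is at most $\gamma<1$ times its number of samples, and let $\Delta^2=\mu^{\sf T}\Sigma^{-1}\mu$. W.h.p., uniformly in $(\mu,\Sigma)$, the least square hyperplane has conditional error at most $C_\gamma/\Delta^2$.*

*Proof.* By linear invariance, assume $\Sigma=I$. By the Sherman–Morrison formula, the hyperplane is a positive multiple of $W^{-1}m$, where $W$ is the centered sample covariance. W.h.p. $\|m-\mu\|\le1$ and the spectrum of $W$ lies in $[c,5]$, with $c=(1-\sqrt\gamma)^2/2$. Then
$$\mu^{\sf T}W^{-1}m\ge\Delta^2/5-\Delta/c,\qquad\|W^{-1}m\|\le(\Delta+1)/c.$$
For $\Delta\ge10/c$, the error is at most $\mathcal Q(c\Delta/20)\le400/(c\Delta)^2$. For smaller $\Delta$, the last bound is trivial. ∎

Item 4 of Theorem 1 follows, since $\Delta^2\to R$.

### A.3 Impossibility (Theorem 1, Item 1)

Multiply each $X_j$ on the right by an orthogonal matrix with first column $\mathbb 1/\sqrt n$. This gives $[\sqrt n\,m_j,Y_j]$. Given $P$, the $n-1$ columns of $Y_j$ are independent $\mathcal N(0,\Sigma_j)$ vectors, independent of $(\mu_j,m_j)$.

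We treat both claims together. For the first, set $J=[k]$ and $N=\lfloor\nu\rfloor$. For the second, set $J=\{1\}$ and $N=p-2d$. Only the tasks in $J$ are observed. Extend each $Y_j$ to $N$ columns by a fresh matrix $Y_j'$. For large $k$, it has $n''\ge c_\alpha p$ columns.

**An entropy bound.** Write $\mathrm{KL}(\cdot)$ for relative entropy with respect to the standard Gaussian law, averaged over any conditioning. The second moment of the likelihood ratio of $(Y,Y')$ equals
$$\mathbb E\prod_{j\in J}\det(I-\theta^2P_j\Pi_j)^{-N/2}\le\mathbb E\prod_{j\in J}h_j^{-N/2},$$
with $\Pi$ an independent copy of $P$. By Lemma 1 and Jensen's inequality, $\mathrm{KL}(Y,Y')\le\frac12|J|d^2\log(16k)$.

We give the learner more information. For each $j\in J$, draw $d$ copies $(\mu_j^a,m_j^a)$ of $(\mu_j,m_j)$, independent given $P$, the first being the true one. Also draw $\zeta_j\sim\mathcal N(0,\Sigma_j-\frac{\delta^2}2I)$, and realize the test point as
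$$x=y\mu_1+\zeta_1+\delta z/\sqrt2,\qquad z\sim\mathcal N(0,I).$$
Let $W$ collect all the $\sqrt n\,m_j^a$ and $\zeta_j$, and reveal $\mathcal D=(Y,W)$.

The Gaussian entropy formula gives $\mathrm{KL}(W\mid P)\le|J|d\,(\frac{ns}2+d\log\frac1\delta)+O(p)$. By the chain rule, convexity and $k\ge\delta^{-5}$,
$$\mathrm{KL}(Y'\mid\mathcal D)\le\mathrm{KL}(Y,Y')+\mathrm{KL}(W\mid P)\le C_R\,\delta^2|J|dp$$
for large $p$.

**Posterior overlaps.** Draw a conditionally independent copy of all hidden variables given $\mathcal D$, and mark it with a bar. Let $\omega=\mathbb E\,\mathrm{tr}(P_j\bar P_j)/d$, which does not depend on $j\in J$. The Donsker–Varadhan inequality, applied to $-\frac t2\sum_{j\in J}\|\bar P_jY_j'\|_F^2$ with $t=\theta\omega$, gives
$$\mathrm{KL}(Y'\mid\mathcal D)\ge\tfrac12n''|J|d\,\big[\log(1+t)-t+t\theta\omega\big]\ge\tfrac14n''|J|d\,\theta^2\omega^2.$$
Hence $\omega\le C_{\alpha,R}\,\delta$.

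Let $M=[\mu_1^1,\dots,\mu_1^d]$. Then
$$\sum_a(\mu_1^{a\,\sf T}\bar\mu_1^a)^2\le\|M^{\sf T}\bar M\|_F^2\le\|M\|^2\|\bar M\|^2\,\mathrm{tr}(P_1\bar P_1).$$
The norm $\|M\|$ has bounded moments, and $\|M\|^2\le9s$ w.h.p. The copies are exchangeable, so $\tau=2\mu_1^{\sf T}\bar\mu_1/\delta^2$ satisfies $\mathbb E\tau^2\le324R^2\omega+o(1)$.

**Conclusion.** Given $\mathcal D$ and $y=\pm1$, let $L_\pm$ be the density of $x-\zeta_1$ with respect to $\mathcal N(0,\delta^2I/2)$. The squared $L^2$ norm of $L_+-L_-$ has mean $4\,\mathbb E\sinh\tau$. Every classifier therefore has error at least $\frac12-\frac12(\mathbb E\sinh\tau)^{1/2}$.

Finally, $|\sinh\tau|\le|\tau|e^{|\tau|}$ and $\mathbb Ee^{2|\tau|}\le\mathbb Ee^{4\|\mu_1\|^2/\delta^2}\to e^{4R}$. The Cauchy–Schwarz inequality gives $\mathbb E\sinh\tau\le C_{\alpha,R}\,\delta^{1/2}+o(1)$. ∎

### A.4 Analysis of Algorithm 1 (Theorem 1, Item 2)

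Condition on $P$. We may write $\mathcal L(\Pi)=\sum_j\|V_j^{\sf T}Y_j\|_F^2$, where $Y_j$ now has $n'$ independent $\mathcal N(0,\Sigma_j)$ columns and is independent of the means. Define
$$\ell_j(\Pi)=\tfrac1d\log\det(\delta^{-2}V_j^{\sf T}\Sigma_jV_j)\ge0,\qquad\bar\ell=\tfrac1k\sum_j\ell_j.$$
We first show that, for a constant $L_\alpha$,
$$\bar\ell(\hat\Pi)\le L_\alpha\quad\text{w.h.p.}\tag{4}$$

**Bad decompositions have small volume.** For fixed $\Pi$,
$$\mathbb P\big(\mathcal L(\Pi)\le9\delta^2p^2\big)\le e^{9p^2/2}\,\mathbb Ee^{-\mathcal L(\Pi)/(2\delta^2)}\le e^{9p^2/2}e^{-n'p\bar\ell(\Pi)/2}.$$
Since $\Sigma_j\succeq I-P_j$, we also have $e^{-\nu p\bar\ell/2}\le\delta^{\nu p}\prod_jh_j^{-\nu/2}$.

Let $Z$ be the Haar measure of the set $\{\Pi:\mathcal L(\Pi)\le9\delta^2p^2,\ \bar\ell(\Pi)\ge L\}$. Lemma 1 gives
$$\mathbb EZ\le e^{9p^2/2}\,e^{-(n'-\nu)pL/2}\,\delta^{\nu p}\,(16k)^{pd/2}.\tag{5}$$

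**A bad minimizer forces a large volume.** W.h.p. $\mathcal L(\hat\Pi)\le\mathcal L(P)\le\delta^2p^2$ and all $\|Y_j\|\le2\sqrt p$. Let $O$ be orthogonal with $\|O-I\|\le\delta$, and set $\Pi=O\hat\Pi O^{\sf T}$. Then
$$\sqrt{\mathcal L(\Pi)}\le\delta p+\sqrt{kd}\cdot\delta\cdot2\sqrt p=3\delta p.$$
Moreover $\|\Sigma_j^{1/2}v\|\le2\|\Sigma_j^{1/2}Ov\|$ for all $v$, because $\delta^2I\preceq\Sigma_j\preceq I$. Hence $\bar\ell(\Pi)\ge\bar\ell(\hat\Pi)-\log4$.

The orthogonal group is covered by $(C/\delta)^{p(p-1)/2}$ balls of radius $\delta$ in operator norm, with $C$ absolute (Szarek, 1998). The matrices $O$ above therefore have Haar measure at least $(\delta/C)^{p^2/2}$. Thus $\bar\ell(\hat\Pi)\ge L+\log4$ forces $Z\ge(\delta/C)^{p^2/2}$.

We have $\delta^{\nu p-p^2/2}=\delta^{-3p^2/(2k)}\le e^{3p^2/2}$, since $k\ge\log(1/\delta)$. By (5) and Markov's inequality, such a value of $Z$ has probability at most
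$$\exp\big(C'p^2-\tfrac12(\alpha'-\tfrac12)Lp^2\big),$$
with $C'$ absolute. Taking $L$ large proves (4).

**Classification.** The $\ell_j(\hat\Pi)$ are nonnegative and exchangeable. By (4),
$$\mathbb P\big(\ell_1(\hat\Pi)>\tfrac12\log R\big)\le\frac{2L_\alpha}{\log R}+o(1).$$
Let $V$ be an orthonormal basis of the range of $\hat\Pi_1$, and set $\Gamma=V^{\sf T}\Sigma_1V$. The projected task has $\Delta^2=\mu_1^{\sf T}V\Gamma^{-1}V^{\sf T}\mu_1$.

Given $P$, the mean $\mu_1$ is independent of $V$. Also $V^{\sf T}P_1V=(I-\Gamma)/\theta$. Concentration of Gaussian quadratic forms and the arithmetic-geometric mean inequality give
$$\Delta^2=\frac{s}{\theta d}\,\mathrm{tr}(\Gamma^{-1}-I)+o_{\mathbb P}(1)\ge R\big(e^{-\ell_1(\hat\Pi)}-\delta^2\big)+o_{\mathbb P}(1).$$
For small $\delta$, this is at least $\sqrt R/2+o_{\mathbb P}(1)$ when $\ell_1(\hat\Pi)\le\frac12\log R$. For large $k$, at least $2d$ unused samples remain, so Lemma 2 applies. The error is at most $2L_\alpha/\log R+C/\sqrt R+o(1)$. ∎

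### A.5 The low degree bound (Theorem 1, Item 3)

Set $\rho=\sqrt{(1+\alpha)/2}<1$ and $\kappa_0=\frac1p\mathrm{tr}\,\Sigma_1^{-2}\in[1,1+\delta^{-4}/k]$. For small $\delta$ and $k\ge\delta^{-5}$,
$$\alpha\kappa_0\le\rho^2,\qquad\kappa_0\le\tfrac32,\qquad\sqrt k\ge16/(1-\rho)^2.$$

**Step 1: a dual certificate.** This step adapts the cumulant bound of Schramm and Wein (2022) to noise with a random covariance.

Replace $X_j$ by $[\sqrt n\,m_j,Y_j]$ as in Section A.3, which preserves degrees. Given $P$, the columns are independent centered Gaussians. Column $l$ has covariance $I+B_{ll}P_j$, where
$$B=\mathrm{diag}\big(\tfrac{ns}d-\theta,-\theta,\dots,-\theta\big).$$
The norm $\|B\|$ is bounded in $p$, and $\mathrm{tr}B^2\le\alpha p$ for large $p$.

For symmetric matrices $A=(A_1,\dots,A_k)$, define
$$M_j(A)=\frac{\mathbb E\big[P_j\exp(\frac p2\sum_i\mathrm{tr}P_iA_i)\big]}{\mathbb E\exp(\frac p2\sum_i\mathrm{tr}P_iA_i)}.$$
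Let $M_j^{(\ell)}$ be its Taylor term of degree $\ell$ at $0$.

For $t=(t_1,\dots,t_k)$ with $t_j$ of size $p\times n$, put $A_j(t)=t_jBt_j^{\sf T}/p$, and let $t_\bullet$ be the first column of $t_1$. Gaussian integration given $P$ yields
$$\Psi(t):=\frac{\mathbb E[\mu_1e^{\langle t,X\rangle}]}{\mathbb E\,e^{\langle t,X\rangle}}=\frac{s\sqrt n}d\,M_1(A(t))\,t_\bullet.$$
Multiply by the denominator and compare Taylor coefficients. For every vector polynomial $w$, this gives
$$\mathbb E\,\mu_1^{\sf T}w(X)=\sum_{i=1}^p\mathbb E\big[\Psi_i(\partial)w_i(X)\big],$$
where $\partial$ is differentiation in the entries of $X$. Only the terms of $\Psi$ of degree at most $\deg w$ contribute.

Now condition on $P$ and on the means. Then $X_j$ is a constant plus $\Sigma_j^{1/2}Z_j$, with $Z_j$ standard Gaussian, and $\partial_{X_j}=\Sigma_j^{-1/2}\partial_{Z_j}$. For a multi-index $\beta$, integration by parts gives $\mathbb E\,\partial_Z^\beta f=\mathbb E[f\,\mathrm{He}_\beta(Z)]$. The Hermite polynomials $\mathrm{He}_\beta(Z)$ have the same Gram matrix as the monomials $z^\beta$ in standard *complex* Gaussians. The Cauchy–Schwarz and triangle inequalities therefore give
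$$\sqrt{\mathrm{SNR}_D}\le\frac{s\sqrt n}d\sum_{2\ell+1\le D}\Big(\mathbb E\big\|\Sigma_1^{-1/2}M_1^{(\ell)}(A(t))\,t_\bullet\big\|^2\Big)^{1/2}.\tag{6}$$
Here $t_j=\Sigma_j^{-1/2}z_j$, and the $z_j$ are independent standard complex Gaussian matrices.

**Step 2: the size of the Taylor terms.** Each $M_j^{(\ell)}$ is equivariant under simultaneous orthogonal conjugation. By the first fundamental theorem of invariant theory (Procesi, 1976), every equivariant homogeneous polynomial of degree $\ell$ is a sum of terms
$$F_{\sigma,c}(A)=\sum_{u\in[k]^\ell}c(u)\,A_{u^0}\,\mathrm{tr}(A_{u^1})\cdots\mathrm{tr}(A_{u^r}).$$
The *shape* $\sigma$ cuts $u$ into consecutive words $u^0,\dots,u^r$ of prescribed lengths, of which only $u^0$ may be empty. Define
$$|F|=\inf\Big\{\sum_\sigma p^{r(\sigma)/2}\|c_\sigma\|_2:\ F=\sum_\sigma F_{\sigma,c_\sigma}\Big\}.$$
This is a norm in each degree, and $|FF'|\le|F||F'|$. Put $a_\ell=|M_j^{(\ell)}|$, which does not depend on $j$. In particular $a_0=1/k$.

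Let $\partial^i_{ab}$ differentiate in $A_i$ along $\frac12(e_ae_b^{\sf T}+e_be_a^{\sf T})$. Define
$$[\mathrm{Div}_iF]_{ac}=\frac2p\sum_b\partial^i_{ab}F_{bc},\qquad\Phi F=\sum_iA_i\,\mathrm{Div}_iF+\frac{\mathrm{tr}F}p\,I.$$
The identity $P_iP_j=\mathbf 1_{i=j}P_j$ gives $\mathrm{Div}_iM_j=\mathbf 1_{i=j}M_j-M_iM_j$. The identity $\mathrm{tr}P_j=d$ gives $\mathrm{tr}M_j^{(\ell)}=0$ for $\ell\ge1$. Hence
$$\Phi M_1^{(\ell+1)}=A_1M_1^{(\ell)}-\sum_{h=0}^\ell\Big(\sum_iA_iM_i^{(h)}\Big)M_1^{(\ell-h)}.\tag{7}$$

We claim that, in degree $\ell\ge1$,
$$|\Phi F-F|\le2\ell p^{-1/2}|F|.\tag{8}$$
Indeed, $\mathrm{Div}_i$ acts on one occurrence of $A_i$ at a time, by the rules
$$A_uA_iA_v\mapsto\tfrac1p\big(A_u^{\sf T}+\mathrm{tr}(A_u)I\big)A_v,\qquad\mathrm{tr}(A_iA_u)A_v\mapsto\tfrac1p\big(A_u+A_u^{\sf T}\big)A_v.$$
Multiplying by $A_i$ and summing over $i$ moves the differentiated letter to the front. So $\Phi F_{\sigma,c}$ consists of two terms for each position, and the trace term.

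One of these $2\ell+1$ terms contains $\mathrm{tr}I=p$ and equals $F_{\sigma,c}$. It comes from the first letter of $u^0$, or from the trace term if $u^0$ is empty. Each other term is $p^{-1}F_{\sigma',c'}$, where $r(\sigma')\le r(\sigma)+1$ and $c'$ is $c$ with its arguments permuted. This proves (8).

A representation of $M_1^{(h)}$ gives one of each $M_i^{(h)}$ by exchanging the letters $1$ and $i$. Stacking the $k$ coefficient arrays of each shape shows that
$$\Big|\sum_iA_iM_i^{(h)}\Big|\le\sqrt k\,a_h.$$
The factor is $\sqrt k$ rather than $k$, and this makes the interaction between tasks negligible. By (7) and (8), for $2(\ell+1)\le D$,
$$(1-D/\sqrt p)\,a_{\ell+1}\le a_\ell+\sqrt k\sum_{h=0}^\ell a_ha_{\ell-h}.$$

Let $T_L=\sum_{\ell\le L}\rho^\ell a_\ell$. For large $p$ and $2(L+1)\le D$, we obtain
$$T_{L+1}\le\frac1k+\frac{1+\rho}2\big(T_L+\sqrt k\,T_L^2\big).$$
Since $\sqrt k\ge16/(1-\rho)^2$, induction gives
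$$\sum_{2\ell\le D}\rho^\ell a_\ell\le\frac4{(1-\rho)k}.\tag{9}$$

**Step 3: evaluation at Gaussian matrices.** We claim that, for large $p$ and every shape of degree $\ell\le D$ with $r$ traces,
$$\mathbb E\big\|\Sigma_1^{-1/2}F_{\sigma,c}(A(t))\,t_\bullet\big\|^2\le2p\,\rho^{2\ell}\,p^r\|c\|_2^2.\tag{10}$$

Condition on $P$. Consider $2\ell+2$ points: two for the factors $t$ in each letter, one for $t_\bullet$, and a point $*$ for the output coordinate. They carry two perfect matchings.

- The matching $\mathfrak m$ joins the points that share a feature index.
- The matching $\mathfrak d$ joins the two points of each letter, which share a sample index. It also joins $t_\bullet$ to $*$.

Their union has $r+1$ cycles.

The complex Wick formula expresses the left side of (10) as a sum over bijections $\pi$ from these points to their conjugates, with $\pi(*)=*$. Write $\ell+1-g$ for the number of cycles of $\mathfrak m\cup\pi^{-1}\mathfrak m$, and $\ell+1-g'$ for that of $\mathfrak d\cup\pi^{-1}\mathfrak d$.

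A feature cycle with $2h$ points contributes the trace of a product of $2h$ matrices $\Sigma_j^{-1}$. By Hölder's inequality, this is at most $\kappa_0p\,\delta^{-4(h-1)}$. A sample cycle with $2h$ points contributes $\mathrm{tr}B^{2h}\le\alpha p\|B\|^{2(h-1)}$. The exception is the sample cycle through $*$, whose index is fixed and which contributes at most $\|B\|^{2(h-1)}$.

Paired factors must belong to the same task. For fixed $\pi$, the two words $u,u'$ in a nonzero term therefore determine each other, and $\sum|c(u)c(u')|\le\|c\|_2^2$. Including the normalization $p^{-2\ell}$, the contribution of $\pi$ is at most
$$\kappa_0p\,(\alpha\kappa_0)^\ell\,(C/p)^{g+g'}\|c\|_2^2,$$
where $C$ does not depend on $p$ or $\ell$.

It remains to count the bijections. The matching $\pi^{-1}\mathfrak m$ is obtained from $\mathfrak m$ by $g$ successive re-pairings of two edges, so it has at most $(\ell+1)^{2g}$ possible values. Likewise, $\pi^{-1}\mathfrak d$ has at most $(\ell+1)^{2g'}$. Given both, $\pi$ is determined by the image of one point in each cycle of their union. Since $\pi(*)=*$, this leaves at most $(2\ell+2)^r\le p^r$ choices.

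Finally, $\sum_{g\ge0}(C(\ell+1)^2/p)^g=1+o(1)$, uniformly in $\ell\le D=o(\sqrt p)$. This proves (10).

**Conclusion.** By (10) and the triangle inequality, the summand of index $\ell$ in (6) is at most $\sqrt{2p}\,\rho^\ell a_\ell$. With (9) and $p=kd$,
$$\sqrt{\mathrm{SNR}_D}\le\frac{s\sqrt n}d\cdot\frac{4\sqrt{2p}}{(1-\rho)k}\le\frac{6R\delta^2}{1-\rho}.$$
The vectors $v_i$ of Section 4 have degree at most $2q+1$, so $\Lambda_q\le\mathrm{SNR}_{2q+1}$. The bound on $e_q$ follows from Theorem 2 and $\mathcal Q(t)\ge\frac12-t$ for $t\ge0$. ∎
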